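# Random bistochastic maps and the free sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ensembles of bistochastic quantum maps on $N\times N$ matrices, with a fixed number $k\ge3$ of Kraus operators, are compared. The flat ensemble is Lebesgue measure on the Kraus operators, conditioned on bistochasticity. The Sinkhorn ensemble is obtained by rescaling complex Gaussian matrices. We prove that, as $N\to\infty$, the normalized traces of all alternating products of Kraus operators and their adjoints have the same limits in both ensembles. These limits are the moments of the free sphere. In particular, the singular values of the map and of each Kraus operator follow the free hyperspherical law. For the Sinkhorn ensemble, norms of polynomials converge as well, and the limiting scaling matrices are given by an explicit series.

## 1 Introduction

A quantum map $\Phi(\rho)=\sum_{a=1}^kK_a\rho K_a^*$ on matrices of size $N$ is *bistochastic* if it preserves both the identity and the trace:

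$$\sum_aK_aK_a^*=1,\qquad\sum_aK_a^*K_a=1.\tag{1}$$

Either condition alone is easy to impose on a random map, by cutting the $K_a$ out of a random unitary matrix [2]. Imposing both is much harder.

Cappellini, Sommers, Bruzda and Życzkowski [1] studied the classical version of this problem. They computed the measure that Sinkhorn's alternating normalization induces on the Birkhoff polytope, and argued that for large $N$ it approaches the flat measure. They closed by proposing the same procedure for quantum maps. The quantum algorithm goes back to Gurvits [3] and was used for sampling by Audenaert and Scheel [4]. It is not expected to give the flat measure exactly [5].

The existence of the scaling for Gaussian input was settled by Derksen and Makam [6]. Franks, Oliveira, Ramachandran and Walter [7] showed that it is a small correction in operator norm when $k\gg\log^2N$. He and Cheng [8] obtained error bounds once $k$ exceeds a large constant. Spectra have been studied for maps with independent Kraus operators [9, 10]. For fixed $k$, however, the constraints (1) remove a fixed fraction of the degrees of freedom, and their effect is not small. We know of no published description of the limit of either ensemble in this regime.

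Here we find both limits for every fixed $k\ge3$, and show that they coincide. The common limit is the free sphere of Banica and Goswami [11]. The Sinkhorn equations turn out to have an explicit solution at $N=\infty$. The flat measure needs a different argument, which shows that it acquires a quantum group symmetry in the limit.

Section 2 defines the ensembles and states the results. Sections 3 and 4 treat the Sinkhorn measure and the flat measure. Section 5 derives the limiting spectra. Appendix A verifies the explicit solution, Appendix B contains two Gaussian estimates, and Appendix C proves the entropy estimate behind Section 4.

## 2 How to generate a bistochastic map?

Throughout, $k\ge3$ is fixed, and $c,C$ are positive constants independent of $N$. We write $\operatorname{tr}$ for the normalized trace and $\|Y\|_2^2=\operatorname{tr}Y^*Y$. The unnormalized Hilbert–Schmidt norm is $\|\cdot\|_{HS}$.

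### 2.1 Two probability measures

The *flat measure* is

$$\nu(dK)\ \propto\ \delta\Big(\sum_aK_aK_a^*-1\Big)\,\delta\Big(\sum_aK_a^*K_a-1\Big)\prod_adK_a,\tag{2}$$

where the common trace condition is counted once. Precisely, we take surface measure on the set where the constraints have full rank $2N^2-1$, and divide by their Jacobian. The total mass is finite (Section 4.1), and $\nu$ is invariant under $K_a\mapsto\sum_bu_{ab}K_b$ for $u\in U(k)$. With $N^2$ Kraus operators, the same prescription gives Lebesgue measure on the convex body of all bistochastic maps.

The *Sinkhorn measure* is defined by the following procedure.

> **Algorithm 1 (operator normalization).**
> 1. Draw $N\times N$ matrices $X_1,\dots,X_k$ with independent centered complex Gaussian entries of variance $1/N$. Put $D_-=1$.
> 2. Put $D_+=(\sum_aX_aD_-X_a^*)^{-1}$.
> 3. Put $D_-=(\sum_aX_a^*D_+X_a)^{-1}$.
> 4. Iterate steps 2 and 3. At the fixed point, output $K_a=D_+^{1/2}X_aD_-^{1/2}$.

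The positive fixed points are the maximum likelihood estimators of the matrix normal model. For $k\ge3$ one exists almost surely, and it is unique up to $(D_+,D_-)\mapsto(tD_+,D_-/t)$ [6, Theorem 1.2]. We normalize it by $\operatorname{tr}D_+=\operatorname{tr}D_-$ and put

$$D=D_+\oplus D_-,\qquad S_a=\begin{pmatrix}0&X_a\\X_a^*&0\end{pmatrix},\qquad\hat K_a=D^{1/2}S_aD^{1/2}.$$

### 2.2 The free sphere

For a word $w=w_1\dots w_n$ in the letters $1,\dots,k$, let $|w|=n$ and let $\bar w$ be its reversal. For even $n$ put

$$t_N(w)=\operatorname{tr}K_{w_1}K_{w_2}^*\cdots K_{w_{n-1}}K_{w_n}^*.$$

For a noncrossing pairing $\pi$ of $n$ points, let $\delta_\pi(w)$ be $1$ if paired letters agree, and $0$ otherwise. Let $\mathcal N_n$ be the span of the $\delta_\pi$. These spaces are stable under tensor products, cyclic rotation, reversal and contraction of neighbouring letters.

On words of length $n$, define $h$ as the orthogonal projection onto $\mathcal N_n$ of the indicator of the word $1\dots1$. Equivalently, $h$ is the unique element of $\mathcal N_n$ such that

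$$\sum_w\delta_\pi(w)h(w)=1\quad\text{for every noncrossing }\pi.\tag{3}$$

By (1), $t_N$ also satisfies (3). To identify a limit of $t_N$ with $h$, it therefore suffices to show that the limit lies in $\mathcal N_n$.

It is known [11, 12] that $h(w)=\tau(x_{w_1}\cdots x_{w_n})$, where the $x_a$ are self-adjoint, $\sum_ax_a^2=1$, and $\tau$ is a faithful trace. The $x_a$ form the first row of the free orthogonal quantum group and are the coordinates of the *free sphere*. Thus $h$ is invariant under rotation and reversal, and

$$\sum_ah(u\,aa\,v)=h(uv).\tag{4}$$

The distribution $\mu_k$ of $x_1$ is the *free hyperspherical law*. Banica, Collins and Zinn-Justin [13] computed it, and proved that its support is $[-r,r]$ with $r=2/\sqrt{k+2}<1$. Since $h$ is a projection,

$$\sum_{|w|=n}h(w)^2=h(1\dots1)=\int x^n\,d\mu_k\le r^n.\tag{5}$$

**Theorem 1 (flat measure).** *Fix $k\ge3$. Under $\nu$, $t_N(w)\to h(w)$ in probability for every word $w$ of even length.*

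To state the second result, let $s_1,\dots,s_k$ be free standard semicircular operators. Their Wick polynomials are

$$W(\emptyset)=1,\qquad W(a)=s_a,\qquad W(abw)=s_aW(bw)-\delta_{ab}W(w).$$

Put

$$G=\sum_{n\ge0}(-1)^n\sum_{|w|=2n}h(w)\,W(w),\tag{6}$$

and let $G_d$ be the polynomial obtained by keeping the words with $|w|\le d$.

**Theorem 2 (Sinkhorn measure).** *Fix $k\ge3$.*

*(a) The series (6) converges in norm to a positive invertible operator, and*

$$G\sum_as_aGs_a=k-2.\tag{7}$$

*The operators $z_a=G^{1/2}s_aG^{1/2}/\sqrt{k-2}$ have joint moments $h$.*

*(b) Almost surely,*

$$\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \big\|D-G_d(S)/\sqrt{k-2}\,\big\|=0.$$

*(c) Almost surely, $t_N(w)\to h(w)$ for every word of even length, and $\|P(\hat K)\|\to\|P(x)\|$ for every noncommutative polynomial $P$.*

## 3 The measure induced by the Sinkhorn algorithm

### 3.1 Exact solution for $N=\infty$

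We use the product rule for Wick polynomials and Bożejko's inequality [14]:

$$W(w)W(w')=\sum_{w=uv,\ w'=\bar vu'}W(uu'),\qquad\Big\|\sum_{|w|=n}f(w)W(w)\Big\|\le(n+1)\|f\|_{\ell^2}.\tag{8}$$

By (5), the series (6) converges, and $\|G-G_d\|\le Ce^{-cd}$. The identity (7) is proved in Appendix A.

To prove positivity, consider $T=\sum_as_a\otimes x_a$. The recursion for $W$ and the relation $\sum_ax_a^2=1$ give

$$\sum_{|w|=n}W(w)\otimes x_{w_1}\cdots x_{w_n}=U_n(T),$$

where $U_n$ is the monic Chebyshev polynomial of the second kind. These operators have trace zero for $n\ge1$, so $T$ is standard semicircular. Hence for $0<t<1$,

$$\sum_w(it)^{|w|}h(w)W(w)=(\mathrm{id}\otimes\tau)\,\mathrm{Re}\,(1-t^2-itT)^{-1}\ge0.$$

Letting $t\to1$ gives $G\ge0$. By (7), $G$ is invertible and $\sum_az_a^2=1$.

The moments of the $z_a$ are multiples of $\tau(Gs_{w_1}\cdots Gs_{w_n})$. Expand each $G$. Its coefficients, and the moments of the $s_a$, are combinations of noncrossing pairings. The moments of the $z_a$ therefore lie in $\mathcal N_n$. They satisfy (3), so they equal $h$. This proves part (a).

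### 3.2 Finite matrices

The next two lemmas are proved in Appendix B. In this subsection all assertions hold almost surely for large $N$.

**Lemma 3.** *Let $F_N$ be deterministic polynomials of degree $O(\sqrt{\log N})$, with coefficients of modulus at most $N^{o(1)}$. Then $\|F_N(S)\|\le\|F_N(s)\|+N^{-1/10}$.*

**Lemma 4.** *For all subspaces $E,F\subset\mathbb C^N$ such that $e=\dim E$ and $f=\operatorname{codim}F$ satisfy $e+f\le N$ and $|e-f|\le(e+f)/20$,*

$$\sum_a\|P_FX_aP_E\|_{HS}^2\ge c(e+f).$$

**An approximate solution.** Put $d=\lfloor\sqrt{\log N}\rfloor$ and $\tilde D=G_d(S)/\sqrt{k-2}$. This matrix is block diagonal because $G_d$ is even. Apply Lemma 3 to $\|G\|-G_d$ and to $G_d\sum_as_aG_ds_a-(k-2)$. We find that $c\le\tilde D\le C$, and that

$$\tilde K_a=\tilde D_+^{1/2}X_a\tilde D_-^{1/2}$$

satisfies (1) up to an error $\varepsilon=e^{-c\sqrt{\log N}}$ in operator norm.

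For all projections $p,q$ with $n=\operatorname{rk}p+\operatorname{rk}q\le N$, we claim

$$\sum_a\|p\tilde K_aq^\perp\|_{HS}^2+\sum_a\|p^\perp\tilde K_aq\|_{HS}^2\ge cn.\tag{9}$$

The difference of the two sums is $\operatorname{rk}p-\operatorname{rk}q$, up to an error $\varepsilon n$. This proves (9) if the ranks differ by more than $n/20$. Otherwise apply Lemma 4 with $E=\tilde D_-^{1/2}\operatorname{ran}q$ and $F=\tilde D_+^{1/2}\operatorname{ran}p^\perp$, and use $\tilde D\ge c$.

**Comparison with the exact solution.** That expansion controls the remaining scaling is an idea of Kwok, Lau and Ramachandran [15]. We give a direct argument. Write

$$D_+=\tilde D_+^{1/2}e^{U}\tilde D_+^{1/2},\qquad D_-=\tilde D_-^{1/2}e^{-V}\tilde D_-^{1/2},$$

with $U,V$ Hermitian. Then $e^{U/2}\tilde K_ae^{-V/2}$ satisfies (1).

Work in eigenbases of $U$ and $V$, with eigenvalues $u_i$ and $v_j$, and put $m_{ij}=\sum_a|(\tilde K_a)_{ij}|^2$. The row and column sums of $(m_{ij})$ are within $\varepsilon$ of $1$, while $(e^{u_i-v_j}m_{ij})$ is bistochastic.

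Let $t_0$ be a median of the $2N$ numbers $u_i,v_j$. Let $\Gamma_t$ consist of the rows with $u_i>t$ and the columns with $v_j>t$. Call $(i,j)$ *cut* if exactly one of its ends lies in $\Gamma_t$. For each of the two matrices, take the row sums in $\Gamma_t$ minus the column sums in $\Gamma_t$. Subtracting the results gives the first inequality below. For $t\ge t_0$, (9) gives the second:

$$\sum_{\rm cut}|e^{u_i-v_j}-1|\,m_{ij}\le\varepsilon|\Gamma_t|,\qquad\sum_{\rm cut}m_{ij}\ge c|\Gamma_t|.$$

Put $\delta=4\varepsilon/c$. The cut pairs with $|u_i-v_j|\le\delta$ then have total weight at least $c|\Gamma_t|/2$. Each has an end in $\Gamma_{t-\delta}\setminus\Gamma_t$, so

$$|\Gamma_{t-\delta}|\ge(1+c/4)|\Gamma_t|.$$

Thus no eigenvalue exceeds $t_0+C\varepsilon\log N$. The same argument applies below the median. Since $\varepsilon\log N\to0$, we obtain $D_\pm=e^{\pm t_0}(\tilde D_\pm+o(1))$ in norm.

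**Passage to the limit.** By Lemma 3, $\limsup_N\|G_d(S)-G_j(S)\|\le\|G-G_j\|$ for every fixed $j$. By Voiculescu's theorem, for every fixed even polynomial $P$, the normalized trace of either diagonal block of $P(S)$ tends to $\tau(P(s))$. So $\operatorname{tr}\tilde D_+$ and $\operatorname{tr}\tilde D_-$ have the same positive limit, and our normalization forces $t_0\to0$. This proves part (b).

Lemma 3 and convergence of moments also give $\|P(S)\|\to\|P(s)\|$ for fixed $P$. Approximate $D^{1/2}$ in norm by fixed polynomials in $S$. Then the block traces and norms of polynomials in $\hat K$ converge to those of $z$. The tuples $z$ and $x$ have equal moments under faithful traces, so they have equal norms. This proves part (c). ∎

## 4 The flat measure

The singular value decomposition of each $K_a$ contains $N$ phases on which the constraints do not depend. We show that the singular vectors are delocalized, and then average over these phases.

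### 4.1 Separation of left and right singular vectors

Put $A_a=K_aK_a^*$ and $B_a=K_a^*K_a$. The tuples $\mathbf A$ and $\mathbf B$ belong to the convex body

$$\mathcal M=\Big\{(A_1,\dots,A_k):A_a\ge0,\ \sum_aA_a=1\Big\}.$$

Let $m$ be its normalized Lebesgue measure. Let $\lambda=(\lambda^1,\dots,\lambda^k)$ list the spectra, each in decreasing order. Its $kN$ entries sum to $N$, and $d\lambda$ denotes Lebesgue measure in all but one of them. Put

$$\Delta(\lambda^a)=\prod_{i<j}(\lambda_i^a-\lambda_j^a),\qquad\Delta=\prod_a\Delta(\lambda^a).$$

Define $\mathcal V(\lambda)$ so that $\mathcal V\Delta$ is the density of $\lambda$ under $m$.

The manifold carrying $\nu$ is real analytic and connected, since it is the image under scaling of the Zariski open set of stable tuples [16]. Tuples with a degenerate spectrum, or with reducible $\mathbf A$ or $\mathbf B$, thus form a null set.

Both $dK_a$ and $dA_a$ have radial part $\Delta(\lambda^a)^2d\lambda^a$. Each constraint in (2) involves only one family of singular vectors, and integrating over that family gives a multiple of $\mathcal V/\Delta$. Consequently, under $\nu$:

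- The spectrum $\lambda$ has density $\mathcal V^2/Z$, where $Z=\int\mathcal V^2d\lambda$.
- Each of $\mathbf A$ and $\mathbf B$ has density $\mathcal V/(Z\Delta)$ with respect to $m$.
- Given $\mathbf A,\mathbf B$ and eigenbases $U_a,V_a$ of $A_a,B_a$,

$$K_a=U_a\Theta_a\Lambda_a^{1/2}V_a^*,\qquad\Lambda_a=\operatorname{diag}\lambda^a,\tag{10}$$

where the $\Theta_a$ are diagonal with independent uniform phases.

**Lemma 5.** *The function $\mathcal V$ is bounded, and $Z\ge N^{-CN}\max\mathcal V^2$.*

*Proof.* Take independent unitarily invariant Hermitian matrices with spectra $\alpha,\beta$. The spectrum $\gamma$ of their sum has density

$$c_N\frac{\Delta(\gamma)}{\Delta(\alpha)\Delta(\beta)}\operatorname{vol}\{\text{hives with boundary }\alpha,\beta,\gamma\}.$$

Here hives form a polyhedral cone, and the boundary is a linear function on it [17, 18].

Apply this formula $k-2$ times. The intermediate Vandermonde factors cancel. Up to a constant, $\mathcal V(\lambda)$ is therefore the volume of a fibre of a convex polytope under a linear map. The fibres have dimension at most $kN^2$, and the image is the set $\mathcal P$ of spectra of elements of $\mathcal M$.

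Shrink $\mathcal P$ by the factor $N^{-2}$ towards a maximum point of $\mathcal V$. By the Brunn–Minkowski inequality, $\mathcal V\ge(1-N^{-2})^{kN^2}\max\mathcal V$ on the smaller copy.

It remains to bound $\operatorname{vol}\mathcal P$. This polytope contains the integer points $\lambda^a=(1^{n_a},0^{N-n_a})$ with $\sum_an_a=N$. A linear function constant on these points has all coefficients equal, as one sees by moving a unit from $n_b$ to $n_a$. So these points affinely span the hyperplane, and $\operatorname{vol}\mathcal P\ge1/(kN-1)!$. ∎

### 4.2 Delocalization of the singular vectors

The *law* of $\mathbf A$ is the list of normalized traces of all words in the $A_a$. Laws lie in a compact metrizable space. Call a limit law $\tau$ *typical* if, along some sequence of sizes $N$, each of its neighbourhoods has $\nu$-probability with positive lower limit. Such a law defines a von Neumann algebra $M$ with faithful trace $\tau$. We again call its generators $A_a$.

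For $a\ne c$, eliminate $A_c$ using $\sum_bA_b=1$, and let $\partial$ be the free difference quotient in $A_a$. On a monomial $Y$ it is $\partial Y=\sum Y'\otimes Y''$, summed over the factorizations $Y=Y'A_aY''$. Appendix C proves the following weighted version of the existence of Voiculescu's conjugate variables [19].

**Proposition 6.** *For a typical law there is an injective $\chi\in M$, $0\le\chi\le1$, with the following property. For every $a\neq c$ there is $\xi\in L^2(M)$ such that*

$$\sum\tau(\chi Y')\,\tau(Y''\chi)=\tau(\xi Y)\quad\text{for all polynomials }Y.\tag{11}$$

Let $\mathcal E_a$ be the conditional expectation onto the functions of $A_a$, and let $\rho_a$ be the distribution of $A_a$.

**Lemma 7.** *For a typical law, each $\rho_a$ is absolutely continuous. Let $P,Q$ be the spectral measures of $A_a,A_b$, where $a=b$ is allowed. For $F\in M$ put $F^\circ=F-\delta_{ab}\mathcal E_aF$. Then, for almost every $y$, the conditional measure in $x$ of $\|P(dx)F^\circ Q(dy)\|_2^2$ has no atoms.*

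*Proof.* Choose $c\notin\{a,b\}$. Put

$$R=(z-A_a)^{-1},\qquad R'=(z'-A_b)^{-1},\qquad g(z)=\tau(\chi R).$$

By power series and analytic continuation, (11) holds for products of polynomials and these resolvents.

Taking $Y=R$ gives $g(z)^2=\tau(\xi R)$, the Cauchy transform of a finite measure. Kolmogorov's weak type inequality yields

$$|\{x:|g(x+i\varepsilon)|>t\}|\le C/t^2$$

uniformly in $\varepsilon$. The Poisson integrals of $\tau(\chi P(dx))$ are thus locally uniformly integrable, so this measure is absolutely continuous. It is equivalent to $\rho_a$ because $\chi$ is injective. In particular,

$$\operatorname{Im}g(x+i0)\ne0\quad\text{for }\rho_a\text{-almost every }x.\tag{12}$$

For $F,H\in L^2(M)$ write

$$\tau(P(dx)FQ(dy)H)=m^y_{F,H}(dx)\,dy,\qquad\tau(Q(dy)H)=e_H(y)\,dy.$$

The first expression is a joint spectral measure of left and right multiplication, with total variation at most $\|F\|_2\|H\|_2$. We claim that

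$$\sigma^y=e_\chi(y)\,m^y_{F,H}-\delta_{ab}\,e_H(y)\,m^y_{F,\chi}$$

has no atoms for almost every $y$. By density, it suffices to take $F$ polynomial and $H=H_0\chi$ with $H_0$ polynomial.

Apply (11) to $Y=RFR'H_0$, and move the terms containing $\partial F$ and $\partial H_0$ to the right. This gives

$$g(z)\,\tau(RFR'H)+\delta_{ab}\,\tau(RFR'\chi)\,\tau(R'H)=\iint\frac{n^y(dx)\,dy}{(z-x)(z'-y)}$$

for a finite complex measure $n^y(dx)\,dy$.

Take the jump as $z'$ crosses the real axis at $y$, for $z$ in a countable dense set. Write $\mathcal C$ for the Cauchy transform. For almost every $y$ we get

$$g(z)\,\mathcal Cm^y_{F,H}(z)+\delta_{ab}\,e_H(y)\,\beta(z,y)=\mathcal C\tilde n^y(z).$$

Here $\beta$ is the mean of the two boundary values of $\tau(RFR'\chi)$, and $\tilde n^y$ differs from $n^y$ by a multiple of $m^y_{F,\chi}$. The function $\beta$ does not depend on $H$. Eliminate it using the same equation with $H=\chi$. It follows that $g\cdot\mathcal C\sigma^y$ is the Cauchy transform of a finite measure, first on the dense set and then for all nonreal $z$.

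Suppose that $\sigma^y$ has an atom at $x$. Multiply by $z-x$ and let $z\to x\pm i0$. Then $g$ has the same finite limit from both sides, so $\operatorname{Im}g(x+i0)=0$. By (12), such points form a $\rho_a$-null set. This set is $|\sigma^y|$-null for almost every $y$, which proves the claim.

Finally apply the claim to the pair $(F^\circ,F^{\circ*})$. The second term of $\sigma^y$ vanishes, and $e_\chi>0$ holds $\rho_b$-almost everywhere. ∎

If $F$ commutes with $A_a$, the measure in Lemma 7 for $b=a$ is carried by the diagonal, so $F^\circ=0$. Thus the functions of $A_a$ form a maximal abelian subalgebra of $M$.

Now take a deterministic sequence $\mathbf A_N$ converging to a typical law. Call a norm-bounded sequence of matrices *admissible* if, for every $\varepsilon>0$, it is eventually within $\varepsilon$ in $\|\cdot\|_2$ of a fixed polynomial in $\mathbf A_N$. Admissible sequences form a $*$-algebra. Each has a limit in $M$, compatibly with products and traces. Spectral projections of $A_a$ onto intervals are admissible, since $\rho_a$ has no atoms.

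Call a norm-bounded sequence $Y$ *diffuse* if $N^{-1}\sum_{ij}|Y_{ij}|^4\to0$.

**Lemma 8.** *If $F$ is admissible, then*

$$U_a^*FU_b=\delta_{ab}\,e_N(\Lambda_a)+Y,$$

*where $e_N(A_a)$ is admissible and $Y$ is diffuse.*

*Proof.* By a diagonal argument, choose uniformly bounded continuous functions $e_N$ such that $e_N(A_a)$ is admissible with limit $\mathcal E_aF$. After subtracting it when $a=b$, we may assume that the limit satisfies $F=F^\circ$.

For dyadic partitions $\{I\}$ and $\{J\}$ of $[0,1]$,

$$\frac1N\sum_{ij}|Y_{ij}|^4\le\sum_I\Big\|\sum_JQ(J)F^*P(I)FQ(J)\Big\|_2^2.$$

Let $N\to\infty$, and then refine $\{J\}$. By maximal abelianness, the right side tends to

$$\sum_I\|\mathcal E_b(F^*P(I)F)\|_2^2=\int\sum_I\omega^y(I)^2\,\rho_b(dy),$$

where $\|P(dx)FQ(dy)\|_2^2=\omega^y(dx)\rho_b(dy)$. The measures $\omega^y$ have mass at most $\|F\|^2$, and by Lemma 7 they have no atoms. So the integral tends to zero as $\{I\}$ is refined. ∎

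### 4.3 Averaging over the phases

Let $g_1,\dots,g_k$ generate a free group. Call a word of even length *nontrivial* if $g_{w_1}g_{w_2}^{-1}\cdots g_{w_{n-1}}g_{w_n}^{-1}\ne1$. The next lemma follows the principle that diagonal unitaries in delocalized bases behave freely, as in the work of Anderson and Farrell [20] and Popa [21].

**Lemma 9.** *Let $\mathbf A_N,\mathbf B_N$ be deterministic, have the same spectra, and converge to typical laws. Define $K_a$ by (10). For every nontrivial word, $\mathbb E_\Theta|t_N(w)|^2\to0$.*

*Proof.* Changing one phase changes $t_N(w)$ by $O(1/N)$, so its variance is $O(1/N)$. It remains to treat the mean.

A *diagram* is a closed walk through a finite set of vertices, each having a colour in $\{1,\dots,k\}$. A step from colour $a$ to colour $b$ is of one of two types:

- A *left* step carries $U_a^*FU_b$, with $F$ admissible for $\mathbf A_N$.
- A *right* step carries $V_a^*FV_b$, with $F$ admissible for $\mathbf B_N$.

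To evaluate a diagram, assign an index in $\{1,\dots,N\}$ to each vertex and multiply the corresponding matrix entries. Then sum over all assignments and divide by $N$.

A visit to a vertex has *charge* $+1$ if the walk changes there from left to right, $-1$ if it changes from right to left, and $0$ otherwise. The diagram is *neutral* if every vertex has total charge zero. Its *group element*, defined up to conjugacy, is the product of $g_{\rm colour}^{\rm charge}$ over the visits.

Insert (10) into $t_N(w)$. A term survives the average exactly when, for each colour and index, the charges sum to zero. By Möbius inversion over partitions, $\mathbb E_\Theta t_N(w)$ is a fixed linear combination of values of neutral diagrams with nontrivial group element. We show that every such value tends to zero, by induction on the number of vertices plus steps.

Equality of the indices at two visits to a vertex can be enforced by auxiliary independent phases. So the value is an average of normalized traces of products of the step matrices and diagonal unitaries. In particular, an error $o(1)$ in $\|\cdot\|_2$ in one step is negligible. For the same reason, summing over the vertices of an excursion that the rest of the walk never visits produces a matrix of bounded norm.

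*Case 1: some step is a loop.* Only the diagonal of its matrix matters. By Lemma 8 we may replace it by $e_N(\Lambda_a)$, which is admissible on both sides. Absorb it into the next step. Such a step exists, since a diagram with only one step has trivial group element. Neutrality and the group element are unchanged.

*Case 2: there are no loops, and some vertex is visited once.* Its charge is zero, so its two steps have the same type. Summing over its index merges them into one step.

*Case 3: there are no loops, and all degrees are at least four.* All edge cuts have even size. Choose a minimal nonempty vertex set $\Gamma$ with at most two boundary edges; the whole vertex set is allowed. Then $|\Gamma|\ge2$. If the walk leaves $\Gamma$, it does so once. Replace that excursion by one edge carrying a bounded matrix.

The resulting graph on $\Gamma$ is 4-edge-connected. Indeed, one side of any cut contains at most one end of the new edge. The cut has the same size as the original boundary of that side, which is at least four by minimality.

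Choose an original edge $e$ inside $\Gamma$ and decompose its matrix by Lemma 8. The diagonal part identifies two vertices of the same colour in the original diagram, so induction covers it. Let $Y$ be the diffuse part.

A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $2(p-1)$ edges between parts [22]. For $p\ge2$ our graph has at least $2p$ such edges. It therefore has two edge-disjoint spanning trees avoiding $e$.

Bound the entries on all other edges by constants. Apply the Cauchy–Schwarz inequality, with $e$ and the first tree in one factor and the second tree in the other. The squared moduli of the entries of each matrix have bounded row and column sums. Hence

$$|\text{value}|^2\le\frac CN\sum_{ij}|Y_{ij}|^2\,\Pi_{ij}\le C\Big(\frac1N\sum_{ij}|Y_{ij}|^4\Big)^{1/2}\to0.$$

Here $\Pi$ is the product of the matrices of squared moduli along the path in the first tree joining the ends of $e$. It is nonnegative, with bounded row and column sums. ∎

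### 4.4 Proof of Theorem 1

First, $\mathbb E_\nu|t_N(w)|^2\to0$ for each nontrivial word. Otherwise, along a subsequence, the event $\mathbb E_\Theta|t_N(w)|^2>c$ has probability at least $c$. Restrict the distribution of the pair of laws of $\mathbf A,\mathbf B$ to this event. Take a weak subsequential limit and a point of its support. Both coordinates of this point are typical, and it is a limit of deterministic pairs from the event. This contradicts Lemma 9.

Now fix an even length $n$, and let $t$ be a subsequential limit in distribution of the bounded tensors $t_N$. Since $\nu$ is $U(k)$-invariant, $t$ almost surely vanishes on nontrivial words in a countable dense set of orthonormal bases of $\mathbb C^k$. By continuity, this holds in every orthonormal basis. In particular, $t$ is fixed by every maximal torus, and hence by $U(k)$.

Chirvasitu [23] proved that the free unitary quantum group $U_k^+$ is topologically generated by $U(k)$ and its diagonal torus, the dual of the free group. For our tensors, this says that a $U(k)$-invariant tensor vanishing on nontrivial words is $U_k^+$-invariant. By Banica's theorem (see [12]), the $U_k^+$-invariant tensors of this alternating type form exactly $\mathcal N_n$.

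Thus $t\in\mathcal N_n$. Since $t$ satisfies (3), it equals $h$ almost surely. ∎

## 5 Spectra and capacity

Recall Gurvits' capacity [3],

$$\operatorname{cap}X=\inf_{Y>0}\frac{\det\sum_aX_aYX_a^*}{\det Y}.$$

**Corollary 10.** *Fix $k\ge3$. In both ensembles, the empirical distributions of the $N$ singular values of $K_1$, and of the $N^2$ singular values of $\Phi$, converge in probability to the distribution of $|x|$ under $\mu_k$. In the Sinkhorn ensemble, almost surely,*

$$\|K_1\|\to\frac2{\sqrt{k+2}},\qquad\operatorname{tr}D_\pm\to\frac1{\sqrt{k-2}},\qquad\frac1N\log\operatorname{cap}X\to-1-2\int\log|x|\,d\mu_k.$$

*Proof.* We have

$$\operatorname{tr}(K_1K_1^*)^n=t_N(1\dots1),\qquad N^{-2}\operatorname{Tr}(\Phi\Phi^*)^n=\sum_{|w|=2n}|t_N(w)|^2.$$

By (5), both tend to the moment of order $2n$ of $\mu_k$. The limits of $\|K_1\|$ and $\operatorname{tr}D_\pm$ follow from Theorem 2.

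The infimum defining the capacity is attained at $D_-$, so $\operatorname{cap}X=1/\det D$. To evaluate the limit we use the Fuglede–Kadison determinant, whose link with capacity is due to Mai and Speicher [24]. With $D_\infty=G/\sqrt{k-2}$,

$$\sum_az_a\otimes x_a=(D_\infty^{1/2}\otimes1)\,T\,(D_\infty^{1/2}\otimes1).$$

The left side has distribution $\mu_k$ by (5), and the semicircular operator $T$ has $\tau(\log|T|)=-1/2$. Multiplicativity of the determinant gives

$$\int\log|x|\,d\mu_k=\tau(\log D_\infty)-\tfrac12.$$

Finally, $N^{-1}\log\det D\to2\tau(\log D_\infty)$ by Theorem 2. ∎

## 6 Concluding remarks

For every fixed $k\ge3$, the Sinkhorn algorithm reproduces all limiting alternating moments of the flat measure. The usual model $K_a=U_a/\sqrt k$, with independent Haar unitaries, does not: each of its Kraus operators has only one singular value. Theorem 2(a) also gives an explicit embedding of the reduced $C^*$-algebra of the free sphere into that of a semicircular family.

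We do not claim that the two measures are close in total variation. For the flat measure we have proved convergence of moments, but not of norms. The asymptotic value of its total mass, the counterpart of the volume of the Birkhoff polytope, is not determined here.

## Appendix A

We prove (7). For a function $f$ supported on words of even length, put $[f]=\sum_wi^{|w|}f(w)W(w)$, so that $G=[h]$. All series below converge absolutely when grouped by length, by (5) and (8). The product rule gives $[f][f']=[f*f']$, where

$$(f*f')(w)=\sum_{w=uu'}\sum_v(-1)^{|v|}f(uv)f'(\bar vu').$$

For a word of even length $n\ge2$,

$$\sum_as_aW(w)s_a=\sum_aW(awa)+W(w_2\dots w_nw_1)+W(w_nw_1\dots w_{n-1})+\delta_{w_1w_n}W(w_2\dots w_{n-1}).$$

Also $\sum_as_a^2=\sum_aW(aa)+k$. Define $h^\cup(awb)=\delta_{ab}h(w)$ and $h^\cup(\emptyset)=0$. Rotation invariance and (4) give

$$\sum_as_aGs_a=-[h^\cup]+2(G-1)-G+k=[h-h^\cup]+k-2.$$

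So the left side of (7) is $[E]$, where $E=h*h-h*h^\cup+(k-2)h$.

Put $\kappa=\sum_vh(v)^2$ and

$$C(u,u')=\sum_v(-1)^{|v|}h(uv)h(\bar vu').$$

Separating the first letter of $v$ yields

$$C(u,u')+\sum_bC(ub,bu')=h(u)h(u').\tag{13}$$

By (4), every $f\in\mathcal N_n$ satisfies $\sum_vh(wv)f(v)=h(w)\sum_vh(v)f(v)$. Hence the terms with $u'=\emptyset$ contribute $\kappa h(w)$ to each of $h*h$ and $h*h^\cup$, and they cancel in $E$. In particular, $E(\emptyset)=k-2$.

In the remaining terms of $h*h^\cup$, treat empty and nonempty $v$ separately. For a word ending in the letter $a$, this gives

$$E(wa)=(k-2)h(wa)+\sum_{w=uu'}\big[C(u,u'a)+C(au,u')\big]-\sum_{w=uau'}h(u)h(u').\tag{14}$$

On words of length $n$, $E$ belongs to $\mathcal N_n$. We show by induction that it vanishes for $n\ge2$. For $n=2$, equations (4) and (13) give

$$\sum_aE(aa)=(k-2)+2-k=0,$$

which suffices because $\mathcal N_2$ is one-dimensional.

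For $n\ge4$, put $w=p\,bb\,q$ in (14) and sum over $b$. Whenever the two letters $b$ remain together, they are removed by (4). Compared with $E(pqa)$, the first sum has an extra copy of the splitting $(p,q)$, and also the splitting $(pb,bq)$. By (13), these add up to

$$h(p)h(qa)+h(ap)h(q).$$

The last sum has the extra terms $h(p)h(aq)+h(pa)h(q)$. The two contributions cancel by rotation invariance. Hence

$$\sum_bE(p\,bb\,q\,a)=E(pqa)=0.$$

Every noncrossing pairing of at least four points contains two paired neighbours, neither of which is the last point. Thus $E$ is orthogonal to every $\delta_\pi$, and so it vanishes. ∎

## Appendix B

Almost surely, $\|X_a\|\le3$ for large $N$.

**Proof of Lemma 3.** We use the following theorem of Bandeira, Boedihardjo and van Handel [25, Theorem 2.1]. Let $H=H_0+\sum_jg_jH_j$ be a Hermitian Gaussian matrix of size $n$. Obtain $H_{\rm free}$ by replacing the standard Gaussians $g_j$ with free semicirculars. Put $\sigma^2=\|\sum_jH_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. With probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within

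$$C\big(\sqrt{v\sigma}\,(\log n)^{3/4}+vt\big)$$

of the spectrum of $H_{\rm free}$.

Write $F=F_N^*F_N=\sum_{|w|\le d}f_w\,y_{w_1}\cdots y_{w_n}$. On the space spanned by words of length at most $d$, let $L_a$ prepend the letter $a$, and let it annihilate words of length $d$. This space has dimension $N^{o(1)}$. Put

$$M_\zeta(y)=\begin{pmatrix}\zeta&\sum_wf_w\langle w|\\ |\emptyset\rangle&1-\sum_aL_a\otimes y_a\end{pmatrix}.$$

For bounded $y_a$, the lower right block is inverted by a finite geometric series of norm at most $N^{o(1)}$. Its Schur complement is $\zeta-F(y)$. Therefore

$$\|M_\zeta(s)^{-1}\|\le N^{1/5+o(1)}\quad\text{when }\zeta\ge\|F(s)\|+N^{-1/5}.$$

Apply the theorem to the Hermitian dilation of $M_\zeta(S)$, with $t=N^{1/8}$. Here $\sigma\le C$ and $v\le N^{-1/2+o(1)}$. Since $\mathbb ES_aS_b=\delta_{ab}$, the free model of $(S_a)$ is a free standard semicircular family. The error in the spectrum is at most $N^{-1/4+o(1)}$. Thus

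$$\|(\zeta-F(S))^{-1}\|\le N^{1/5+o(1)}$$

with probability at least $1-e^{-N^{1/4}}$.

Take a union bound over a grid of mesh $1/N$ in $[\|F(s)\|+N^{-1/5},N]$. By Borel–Cantelli, $F(S)$ eventually has no spectrum in this interval. Since $\|F(S)\|\le N^{o(1)}$, we get $\|F(S)\|\le\|F(s)\|+N^{-1/5}$. Taking square roots completes the proof. ∎

**Proof of Lemma 4.** This is a net argument, like the one used for the Cheeger constant in [7]. We may assume $e\ge1$. Put

$$n_1=e(N-e)+f(N-f),\qquad n_2=ke(N-f).$$

The assumptions and $k\ge3$ give $n_1\le\frac34n_2$ and $n_2\ge eN$.

The pairs $(P_E,P_F)$ have a $\delta$-net in operator norm with at most $(C/\delta)^{2n_1}$ elements [26]. Moving to the nearest net point changes $(\sum_a\|P_FX_aP_E\|_{HS}^2)^{1/2}$ by at most $C_1\delta\sqrt e$.

At a fixed net point, this quantity is the norm of a vector of $n_2$ independent complex Gaussians of variance $1/N$. It is at most $2C_1\delta\sqrt e$ with probability at most $(C\delta)^{2n_2}$. For a small fixed $\delta$, the union bound is

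$$(C\delta^{1/4})^{2n_2}\le\exp(-N).$$

Summing over $e,f$ and applying Borel–Cantelli proves the lemma. ∎

## Appendix C

We prove Proposition 6. The distribution of $\mathbf A$ nearly maximizes a certain entropy functional, so the heat flow cannot increase that functional quickly. This bounds a Fisher information. The heat flow computation follows the method of Carlen, Lieb and Loss [27].

**Step 1: a variational principle.** Let $\tau$ be typical. Along a subsequence, choose sets $\Omega_N\subset\mathcal M$ of $\nu$-probability at least $1/N$, on which the law tends uniformly to $\tau$. Conditioned on $\Omega_N$, the density of $\mathbf A$ with respect to $m$ is

$$f=\frac{1_{\Omega_N}\,\mathcal V}{Z\,\nu(\Omega_N)\,\Delta}.$$

For a probability density $\varphi$ with respect to $m$, put

$$\operatorname{Ent}\varphi=\mathbb E_\varphi\log\varphi,\qquad\mathcal G(\varphi)=-2\operatorname{Ent}\varphi-\mathbb E_\varphi\log\Delta^2.$$

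Both terms are finite for $f$, because $\lambda$ has a bounded density. Jensen's inequality gives

$$\mathcal G(\varphi)\le2\log\int\mathcal V\,d\lambda\le2\log\max\mathcal V.$$

Lemma 5 gives $\mathcal G(f)\ge2\log\max\mathcal V-CN\log N$. Hence

$$\mathcal G(\varphi)\le\mathcal G(f)+CN\log N.\tag{15}$$

**Step 2: the limiting spectra have no atoms.** Let $\mathsf H$ denote differential entropy, and put $L_a=\mathbb E_f\log\Delta(\lambda^a)^2\le0$. Any $k-1$ of the matrices are coordinates on $\mathcal M$, so

$$\mathsf H(\mathbf A)\le\frac{k-1}k\sum_a\mathsf H(A_a).$$

If $e^{b_N}$ is the constant in Weyl's integration formula, then $\mathsf H(A_a)\le b_N+L_a$. The body $\mathcal M$ contains the set where $0\le A_a\le1/k$ for all $a<k$. Thus $\log\operatorname{vol}\mathcal M\ge(k-1)b_N-CN^2$. Together these give

$$\mathcal G(f)\le\frac{k-2}k\sum_aL_a+CN^2.$$

Since $\mathcal G(1)\ge0$, (15) implies $L_a\ge-CN^2$. By semicontinuity, each $\rho_a$ has finite logarithmic energy, and so has no atoms.

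**Step 3: heat flow.** Let $(Z_1,\dots,Z_k)$ be the first block row of a Haar element of $U(kN)$. Then $(Z_aZ_a^*)_a$ has distribution $m$, and $\lambda^a$ has the Jacobi density

$$J\propto\Delta(\lambda^a)^2\det(1-A_a)^{(k-2)N}.$$

Regard $f$ as a function on the group. Let $f_t$ evolve under $N^{-1}\nabla^2$, where $\nabla^2$ is the Laplacian of the Hilbert–Schmidt metric.

Conditional expectations given $\mathbf A$, or given $\lambda^a$, are averages over left and right subgroups. They therefore commute with the flow. So $f_t$ remains a function of $\mathbf A$, and its conditional expectation $f_t^a$ given $\lambda^a$ also solves the heat equation. With $\mathcal S_t=2\operatorname{Ent}f_t-\sum_a\operatorname{Ent}f_t^a$, we have

$$\mathcal G(f_t)=-\mathcal S_t+\sum_a\mathsf H_t(\lambda^a)+(k-2)N\sum_a\mathbb E_{f_t}\log\det(1-A_a)+\text{const}.\tag{16}$$

Put $t_1=N^{-1/2}$. We bound the possible decrease of the two sums in (16) up to time $t_1$.

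On the Grassmannian of $N$-planes in $\mathbb C^{kN}$, $\det(1-A_a)$ is a sum of squared norms of Plücker coordinates. The complex Hessian of its logarithm is therefore at least minus the Fubini–Study form. Taking the trace gives $\nabla^2\log\det(1-A_a)\ge-CN^2$ as distributions. So the determinant term in (16) decreases by at most $CN^2t_1$.

For the entropies, $\mathsf H_0(\lambda^a)\le0$. The group has nonnegative Ricci curvature and dimension $n=k^2N^2$. Hence positive solutions of $\partial_su=\nabla^2u$ satisfy the Li–Yau inequality [28]:

$$u(x,s)\le u(y,s')\,(s'/s)^{n/2}\exp\frac{d(x,y)^2}{4(s'-s)}\qquad(s<s').$$

With $t_2=t_1(1+1/n)$, it gives $f^a_{t_1}(\alpha)\le Cf^a_{t_2}(\alpha')$ whenever the spectra $\alpha,\alpha'$ differ by at most $N^{-6}$ in each coordinate.

The function $J$ is a nonnegative polynomial of degree at most $kN$ in each variable. Apply Markov's polynomial inequality one variable at a time. The integral of $J$ over a cube in $[0,1]^N$ of side $N^{-6}$ containing $\alpha$ is then at least $N^{-CN}J(\alpha)$. Since $f^a_{t_2}J$ has mass $N!$ on $[0,1]^N$, we obtain $f^a_{t_1}J\le N^{CN}$. Thus $\mathsf H_{t_1}(\lambda^a)\ge-CN\log N$.

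Now (15) and (16) give $\mathcal S_0-\mathcal S_{t_1}\le CN^2t_1$. Let $I(\varphi)=\mathbb E_\varphi|\nabla\log\varphi|^2$. Entropy decreases along the flow at rate $I/N$, so for some $t\in(0,t_1)$,

$$2I(f_t)-\sum_aI(f_t^a)\le CN^3.\tag{17}$$

**Step 4: a weighted gradient bound.** From now on, expectations are taken under this $f_t$. Let $\nabla_{ab}$ be the gradient along the right rotations mixing blocks $a$ and $b$. Then

$$2I(f_t)=\sum_{a\ne b}\mathbb E|\nabla_{ab}\log f_t|^2.$$

The gradient of $f_t^a$ has only components $\nabla_{ab}$ with $b\ne a$. Both $\nabla^2\log f_t^a$ and $|\nabla\log f_t^a|^2$ depend only on $\lambda^a$. Integration by parts therefore gives

$$\mathbb E\langle\nabla\log f_t,\nabla\log f_t^a\rangle=\mathbb E|\nabla\log f_t^a|^2=I(f_t^a).$$

So the left side of (17) equals $\sum_{a\ne b}\mathbb E|\nabla_{ab}(\log f_t-\log f_t^a)|^2$.

In the interior of $\mathcal M$, let $\xi_{ab}$ be the gradient of $\log f_t$ under the displacement $(A_a+Y,A_b-Y)$. Let $\eta_a$ be the gradient of $\log f_t^a$ in $A_a$, and put $\zeta_{ab}=\xi_{ab}-\eta_a$. A block rotation acts by $\dot A_b=-\dot A_a=Z_aYZ_b^*+Z_bY^*Z_a^*$. Thus (17) becomes

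$$\sum_{a\ne b}\mathbb E\|A_a^{1/2}\zeta_{ab}A_b^{1/2}\|_{HS}^2\le CN^3.$$

Put $\chi=(\sum_bA_b^{-1})^{-1}$, so that $\chi\le A_b\le1$ for every $b$. Given $a\ne c$, choose a third index $b$. Then $\xi_{ac}=\zeta_{bc}-\zeta_{ba}$, and consequently

$$\mathbb E\|\chi\,\xi_{ac}\,\chi\|_{HS}^2\le CN^3.\tag{18}$$

**Step 5: integration by parts.** For a Hermitian polynomial $Y$, consider the vector field $\dot A_a=-\dot A_c=\chi Y\chi$. Its normal component on the boundary of $\{A_b\ge\varepsilon\text{ for all }b\}$ is $O(\varepsilon)$, and $f_t$ is bounded. So integration by parts on $\mathcal M$ produces no boundary term.

The divergence of this field, divided by $N^2$, is $\sum\operatorname{tr}(\chi Y')\operatorname{tr}(Y''\chi)$ plus the terms from differentiating $\chi$. These are

$$\pm2\operatorname{tr}(\chi A_b^{-1})\operatorname{tr}(\chi A_b^{-1}\chi Y),\qquad b=a,c.$$

Each has modulus at most $2\|Y\|_2$, since $\chi^{1/2}A_b^{-1}\chi^{1/2}\le1$. By (18) and the Cauchy–Schwarz inequality,

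$$\Big|\mathbb E\sum\operatorname{tr}(\chi Y')\operatorname{tr}(Y''\chi)\Big|\le C\big(\mathbb E\|Y\|_2^2\big)^{1/2}.\tag{19}$$

By linearity this holds for all polynomials, with a constant independent of $Y$.

In time $t\to0$, the Brownian motion moves the matrices by $O(\sqrt t)$ in mean $\|\cdot\|_2$. So under $f_t$ the law of $\mathbf A$ still tends to $\tau$ in probability.

Put $\chi_\varepsilon=(\sum_b\max(A_b,\varepsilon)^{-1})^{-1}$. The rank of $\chi-\chi_\varepsilon$ is at most the total number of eigenvalues of the $A_b$ below $\varepsilon$. By Step 2, this is a vanishing fraction of $N$ as $N\to\infty$ and then $\varepsilon\to0$. Hence $\chi$ converges, jointly with $\mathbf A$, to the element $\chi=\lim_\varepsilon\chi_\varepsilon$ of $M$. This element is injective, because it differs from invertible elements by operators whose supports have arbitrarily small trace.

Passing to the limit in (19) shows that the left side of (11) is a bounded functional of $Y\in L^2(M)$. The Riesz representation theorem provides $\xi$. ∎

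## References

[1] V. Cappellini, H.-J. Sommers, W. Bruzda, K. Życzkowski, Random bistochastic matrices, arXiv:0711.3345.

[2] W. Bruzda, V. Cappellini, H.-J. Sommers, K. Życzkowski, Random quantum operations, arXiv:0804.2361.

[3] L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69 (2004).

[4] K. Audenaert, S. Scheel, On random unitary channels, arXiv:0709.0824.

[5] R. Kukulski, I. Nechita, Ł. Pawela, Z. Puchała, K. Życzkowski, Generating random quantum channels, arXiv:2011.02994.

[6] H. Derksen, V. Makam, Maximum likelihood estimation for matrix normal models via quiver representations, arXiv:2007.10206.

[7] C. Franks, R. Oliveira, A. Ramachandran, M. Walter, Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

[8] H. He, G. Cheng, Tensor-normal maximum likelihood estimation at the operator-norm sample threshold, arXiv:2608.10488.

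[9] M. Hastings, Random unitaries give quantum expanders, arXiv:0706.0556.

[10] C. Lancien, P. Oliveira Santos, P. Youssef, Limiting spectral distribution of random self-adjoint quantum channels, arXiv:2311.12368.

[11] T. Banica, D. Goswami, Quantum isometries and noncommutative spheres, *Comm. Math. Phys.* 298 (2010).

[12] T. Banica, B. Collins, Integration over compact quantum groups, *Publ. RIMS* 43 (2007).

[13] T. Banica, B. Collins, P. Zinn-Justin, Spectral analysis of the free orthogonal matrix, *Int. Math. Res. Not.* (2009).

[14] M. Bożejko, Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 2 (1999).

[15] T. C. Kwok, L. C. Lau, A. Ramachandran, Spectral analysis of matrix scaling and operator scaling, *SIAM J. Comput.* 50 (2021).

[16] A. King, Moduli of representations of finite dimensional algebras, *Quart. J. Math.* 45 (1994).

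[17] A. Knutson, T. Tao, Honeycombs and sums of Hermitian matrices, *Notices Amer. Math. Soc.* 48 (2001).

[18] R. Coquereaux, J.-B. Zuber, From orbital measures to Littlewood–Richardson coefficients and hive polytopes, *Ann. Inst. Henri Poincaré D* 5 (2018).

[19] D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, *Invent. Math.* 132 (1998).

[20] G. Anderson, B. Farrell, Asymptotically liberating sequences of random unitary matrices, *Adv. Math.* 255 (2014).

[21] S. Popa, A II$_1$ factor approach to the Kadison–Singer problem, *Comm. Math. Phys.* 332 (2014).

[22] C. Nash-Williams, Edge-disjoint spanning trees of finite graphs, *J. London Math. Soc.* 36 (1961).

[23] A. Chirvasitu, Topological generation results for free unitary and orthogonal groups, *Internat. J. Math.* 31 (2020).

[24] T. Mai, R. Speicher, Fuglede–Kadison determinants of matrix-valued semicircular elements and capacity estimates, arXiv:2406.15922.

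[25] A. Bandeira, M. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, arXiv:2108.06312.

[26] S. Szarek, Metric entropy of homogeneous spaces, *Banach Center Publ.* 43 (1998).

[27] E. Carlen, E. Lieb, M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, *J. Geom. Anal.* 14 (2004).

[28] P. Li, S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.* 156 (1986).
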